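# Sinkhorn Distributional Reinforcement Learning with d-Dimensional Rewards Contracts after Θ(log d) Bellman Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn distributional reinforcement learning (RL) compares return distributions through a debiased entropic transport loss. The Bellman operator contracts this loss when the regularization $\varepsilon$ is zero or infinite, but the published guarantee in between depends on the environment. In this paper, we treat every finite $\varepsilon$, rewards in $\mathbb R^d$, and the costs $\|x-y\|^\alpha$ with $0<\alpha\le1$. We prove that $n$ Bellman steps contract the loss by the factor $C(d/\alpha)\gamma^{\alpha n}$ as soon as this number is below one, where $C$ is an absolute constant. The bound holds in every environment and allows unbounded returns. We also show that the delay is necessary: in high dimension, as long as $d\gamma^{\alpha n}$ exceeds a constant depending on $\alpha$, the loss can grow by a factor $e^{d/3}$. Contraction therefore begins after $(\log d+O_\alpha(1))/(\alpha\log(1/\gamma))$ steps, up to rounding. For the Euclidean cost, one-step contraction already fails in the plane.

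## 1 INTRODUCTION

Distributional RL learns the law of the discounted return (Bellemare et al., 2017). The usual justification for a loss in this setting is that the distributional Bellman operator contracts it. This holds for the Wasserstein distance and for the maximum mean discrepancy (MMD) with power kernels (Nguyen et al., 2020). Both results extend to vector rewards with no dependence on the dimension (Zhang et al., 2021; Wiltzer et al., 2024). Debes & Tuytelaars (2026a;b) recently treated sliced divergences and characterized the contractive MMD kernels.

Sun et al. (2021) proposed to use the Sinkhorn loss (Genevay et al., 2018; Feydy et al., 2019), which interpolates between the Wasserstein distance and MMD. Their Theorem 4 gives contraction in the limits $\varepsilon\to0$ and $\varepsilon\to\infty$, and leaves finite $\varepsilon$ open. The closest later work is Sun et al. (2024), which puts forward vector rewards as a main application. Its Theorem 1(3) and Corollary 1 state a one-step factor $\gamma^\alpha(1-\bar\lambda)+\bar\lambda$. Here $\bar\lambda$ is the supremum of an entropy-to-loss ratio over the return distributions of a given finite environment, and it is required to be below one. This gives no rate that is uniform over environments or distributions.

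The difficulty is that a Bellman update mixes distributions. The arguments for the other losses handle mixtures by joint convexity, which fails for the Sinkhorn loss with quadratic cost (Lavenant et al., 2024). We will see that it also fails for the Euclidean cost.

In this paper, we replace joint convexity by an inequality between two regularization levels: mixing cannot increase the normalized loss if $\varepsilon$ is multiplied at the same time by a factor of order $d/\alpha$. Discounting supplies this factor after logarithmically many steps. For $\alpha\le1$, the rate of the two limits thus extends to every $\varepsilon$ and every dimension. A construction on the hypercube shows that the order $d$ is optimal.

## 2 PRELIMINARY KNOWLEDGE

Consider a Markov decision process (MDP) with rewards in $\mathbb R^d$, a discount $\gamma\in(0,1)$ and a policy $\pi$. Throughout,
$$0<\alpha\le1,\qquad c(x,y)=\|x-y\|^\alpha,\qquad k=e^{-c},\qquad D=d/\alpha\ge1 .$$
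Note that $c$ is a metric.

**Distributional Bellman operators.** A return function $Z$ measurably assigns a law on $\mathbb R^d$ to each state-action pair. We assume that the $\alpha$-th moments of rewards and of return functions are bounded over these pairs. The law $\mathfrak T^\pi Z(s,a)$ is that of $R(s,a)+\gamma X$, where $X\sim Z(s',a')$ given the reward and the next pair $(s',a')$.

**Sinkhorn loss vs. normalized loss.** Minimizing over couplings $\Pi$ of $\mu$ and $\nu$, put
$$\mathcal W_{c,\varepsilon}(\mu,\nu)=\min_\Pi\int c\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi|\mu\otimes\nu),$$
$$\overline{\mathcal W}_{c,\varepsilon}(\mu,\nu)=2\mathcal W_{c,\varepsilon}(\mu,\nu)-\mathcal W_{c,\varepsilon}(\mu,\mu)-\mathcal W_{c,\varepsilon}(\nu,\nu).$$
We follow the conventions of Sun et al. (2024): the cost is nonnegative, and the value includes the entropy term. The normalized loss at *level* $\lambda>0$ is $S_\lambda=\frac\lambda2\overline{\mathcal W}_{c,1/\lambda}$. If $f(x)=g+rx$ with $r>0$, then
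$$S_\lambda(f_\#\mu,f_\#\nu)=S_{\lambda r^\alpha}(\mu,\nu).\tag{1}$$

**Kernels and scalings.** Let $E\subset\mathbb R^d$ be finite. We write $\|F\|_\lambda$ for the norm of $F|_E$ in the reproducing kernel Hilbert space of $k^\lambda=e^{-\lambda c}$ on $E$. We also write $k_x=k(x,\cdot)$ and $k^\lambda\xi=\int k_x^\lambda\,d\xi(x)$.

For laws $\mu,\nu$ on $E$, matrix scaling (Sinkhorn, 1967) gives positive functions $p,q$ on $\mathbb R^d$ such that
$$p=k^\lambda(\nu/q),\qquad q=k^\lambda(\mu/p),\qquad \Pi(x,y)=\frac{k^\lambda(x,y)\mu(x)\nu(y)}{p(x)q(y)},\tag{2}$$
where $\Pi$ is the optimal coupling at level $\lambda$. For $\mu=\nu$ there is a unique solution with $p=q=:u$. With $a=\mu/u$ we have
$$u=k^\lambda a,\qquad \mu=ua,\qquad\|u\|_\lambda=1 .$$
We call $(a,u)$ the *self-scaling* of $\mu$, and denote that of $\nu$ by $(b,v)$. For unnormalized measures, $\mathrm{KL}(\Pi|Q)=\int\log\frac{d\Pi}{dQ}d\Pi-\int d\Pi+\int dQ\ge0$.

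## 3 CONTRACTION THRESHOLD OF SINKHORN DISTRIBUTIONAL RL

**Definition 1.** *($n$-Step Factor) Let $L_n\in[0,\infty]$ be the least constant such that*
$$\sup_{s,a}\overline{\mathcal W}_{c,\varepsilon}\big((\mathfrak T^\pi)^nZ_1(s,a),(\mathfrak T^\pi)^nZ_2(s,a)\big)\le L_n\sup_{s,a}\overline{\mathcal W}_{c,\varepsilon}\big(Z_1(s,a),Z_2(s,a)\big)$$
*for all MDPs with discount $\gamma$ and rewards in $\mathbb R^d$, all policies, and all $Z_1,Z_2$.*

In the two limits of Sun et al. (2021), the loss becomes twice the unregularized transport cost and the squared MMD, respectively. In both, $L_n=\gamma^{\alpha n}$. Our main result describes what happens in between.

**Theorem 1.** *(Contraction Threshold) Let $0<\varepsilon<\infty$, $n\ge1$ and $C_0=10^9$. We have:*

*(1) If $\kappa_n:=C_0(d/\alpha)\gamma^{\alpha n}\le1$, then $\gamma^{\alpha n}\le L_n\le\kappa_n$. More precisely, for the trajectory started at any $(s,a)$,*
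$$\overline{\mathcal W}_{c,\varepsilon}\big((\mathfrak T^\pi)^nZ_1(s,a),(\mathfrak T^\pi)^nZ_2(s,a)\big)\le\kappa_n\,\mathbb E\,\overline{\mathcal W}_{c,\varepsilon}\big(Z_1(s_n,a_n),Z_2(s_n,a_n)\big).\tag{3}$$

*(2) There is $d_0(\alpha)$ such that $L_n\ge e^{d/3}$ whenever $d\ge d_0(\alpha)$ and $\gamma^{\alpha n}\ge2000/(\alpha d)$.*

*(3) For $\alpha=1$ there is an absolute $\gamma_0<1$ such that $L_n>1$ whenever $d\ge2$ and $\gamma^n\ge\gamma_0$.*

**Corollary 1.** *Let $n_*$ be the first $n\ge1$ with $L_n<1$. We have:*

*(1) $L_n^{1/n}\to\gamma^\alpha$ as $n\to\infty$, for all $d$ and $\varepsilon$.*

*(2) For $d\ge d_0(\alpha)$,*
$$\frac{\log(\alpha d/2000)}{\alpha\log(1/\gamma)}<n_*\le1+\frac{\log(C_0d/\alpha)}{\alpha\log(1/\gamma)}.$$

*(3) For $\alpha=1$, all $d\ge2$ and all $\gamma$, $n_*$ is within absolute constant factors of $1+\log d/\log(1/\gamma)$.*

Both are proved in Appendix I. Taking $Z_2$ to be the true return function gives an error bound for distributional policy evaluation. Averaging Eq. 3 over a stationary state-action distribution gives the same factor for the mean loss.

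The examples behind Theorem 1(2) and (3) have three states, one action and zero rewards. Hence the multivariate one-step statement of Sun et al. (2024) cannot extend to arbitrary pairs of return functions.

## 4 EFFECT OF MIXING ON SINKHORN LOSS

Theorem 1(1) follows from a property of the loss alone.

**Theorem 2.** *(Mixture Inequality) Let $(\mu_\omega,\nu_\omega)$ be a random pair of laws on $\mathbb R^d$ whose mixtures $\mu=\mathbb E\mu_\omega$ and $\nu=\mathbb E\nu_\omega$ have finite $\alpha$-th moments. If $m\ge C_0D$, then*
$$S_1(\mu,\nu)\le\frac{C_0D}{m}\,\mathbb E\,S_m(\mu_\omega,\nu_\omega).$$

The proof is in Appendix F. We take the gradient of $S_1$ at the mixture and use it as a test function for each component at level $m$. The error is linear in $\mu_\omega$, so it can be averaged and then absorbed into $S_1(\mu,\nu)$. In the rest of this section, all measures live on a fixed finite set $E$.

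### 4.1 DECOMPOSITION AND LOCAL NORMS

**Lemma 1.** *At level $\lambda$, let $\widehat\Pi(x,y)=k^\lambda(x,y)a(x)b(y)$. We have:*

*(1) $S_\lambda(\mu,\nu)=\mathrm{KL}(\Pi|\widehat\Pi)+\frac12\|u-v\|_\lambda^2$.*

*(2) $S_\lambda(\mu,\nu)\le\int\log(u/p)\,d(\mu-\nu)$.*

*(3) For $0\le\theta\le\lambda/2$ and any function $g$, $\iint k^{\lambda-\theta}(x,y)g(x)g(y)\,da\,da\le e^{2D\theta/\lambda}\int g^2d\mu$.*

Parts (1) and (2) are known in substance. For (1), see Séjourné et al. (2019) and Lavenant et al. (2026, Section 4). Part (2) expresses the convexity in each argument proved by Feydy et al. (2019). Appendix A contains direct proofs.

**Definition 2.** *(Local Norm) For $x\in\mathbb R^d$ and $\lambda>0$, let $N_{x,\lambda}(F)=\|k_x^\lambda F\|_\lambda$.*

**Lemma 2.** *(Properties of Local Norms) Let $A=34$. We have:*

*(1) $N_{x,\lambda}(1)\le1$ and $N_{x,\lambda+\lambda'}(FG)\le N_{x,\lambda}(F)N_{x,\lambda'}(G)$. In particular, $N_{x,\lambda}$ is nonincreasing in $\lambda$. Also, $|F(y)|\le N_{x,\lambda}(F)k(x,y)^{-\lambda}$ for $y\in E$.*

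*(2) If $x\in E$, $F(x)=0$ and $\Lambda\ge\lambda$, then $N_{x,\Lambda}(F)\le\sqrt{\lambda/\Lambda}\,N_{x,\lambda}(F)$.*

*(3) If $z\in\mathbb R^d$, $\tau>0$ and $\lambda\ge A\tau$, then $N_{x,\lambda}\big(k_z^\tau/k(x,z)^\tau-1\big)\le A\tau/\lambda$.*

*(4) If $u=ka$ for a nonzero measure $a\ge0$ and $\lambda\ge A$, then $N_{x,\lambda}(u/u(x)-1)\le A/\lambda$.*

These bounds, proved in Appendix B, are free of the dimension. The dimension enters when we divide by $u$.

**Lemma 3.** *(Inversion) Let $J=\lceil10D\rceil$ and let $u$ be as in Lemma 2(4). Then $N_{x,4AJ}(u(x)/u)\le4$ for all $x\in\mathbb R^d$.*

This is a quantitative Wiener lemma, in the spirit of norm-controlled inversion (Gröchenig & Klotz, 2013). It is proved in Appendix C.

### 4.2 ONE TEST FUNCTION FOR TWO LEVELS

Fix $\mu,\nu$, and take $u,v,p$ at level $1$. For $x\in E$, define
$$U_x=\frac u{u(x)},\qquad V_x=\frac v{v(x)},\qquad P_x=\frac p{p(x)},\qquad\eta(x)=N_{x,A+1}(P_x-U_x).$$
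The number $\eta(x)$ measures the variation of the test function $\varphi=\log(u/p)$ near $x$.

**Lemma 4.** *(Variation Bound) $\int\eta^2d\mu\le144\,S_1(\mu,\nu)$.*

**Lemma 5.** *(Test Inequality) Let $m\ge C_0D$, $M=m/(16D)$ and $t=\lfloor M/10^7\rfloor$. For all laws $\mu',\nu'$ on $E$,*
$$\int\varphi\,d(\mu'-\nu')\le\frac1tS_m(\mu',\nu')+\frac1{288}\int\eta^2d\mu'.$$

See Appendices D and E for the proofs.

## 5 EXPANSION EFFECT

When $m$ is below a small multiple of $d$, Theorem 2 fails by an exponential factor.

**Proposition 1.** *For $d\ge d_0(\alpha)$ there are finitely supported laws $\sigma_0,\sigma_1,\zeta$ and $\varrho\in(0,1)$ such that, for all $0<m\le\alpha d/2000$,*
$$S_1\big(\varrho\sigma_0+(1-\varrho)\zeta,\ \varrho\sigma_1+(1-\varrho)\zeta\big)\ge e^{d/3}S_m(\sigma_0,\sigma_1)>0 .$$

Here $\sigma_0$ and $\sigma_1$ are uniform on the even and odd vertices of a hypercube. Symmetry makes them almost indistinguishable to the loss. Adding common mass at two opposite corners makes $1/u$ correlate much more strongly with parity, which exposes their difference. Appendix G gives the proof.

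**Proposition 2.** *For $\alpha=1$ and $d=2$ there are finitely supported laws $\mu_1,\nu_1,\mu_2,\nu_2$ and $m_0>1$ such that, for all $1\le m\le m_0$,*
$$S_1\Big(\frac{\mu_1+\mu_2}2,\frac{\nu_1+\nu_2}2\Big)>\max_iS_m(\mu_i,\nu_i).$$

The proof, in Appendix H, uses the Hessian formula of Lavenant et al. (2024).

## 6 DISCUSSIONS AND CONCLUSION

Our results concern exact policy evaluation with $\alpha\le1$. They do not cover control, particle approximation, or the quadratic cost used in the experiments of Sun et al. (2021). The constants are not optimized, although $C_0$ enters $n_*$ only through its logarithm. We leave open whether the prefactor $d$ can be removed for $n$ much larger than $n_*$.

For these costs, finite regularization preserves the rate $\gamma^\alpha$ of the Wasserstein and MMD limits in every dimension. It also introduces a delay of order $\log d$ before uniform contraction begins, which neither limit has.

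## A KERNEL FACTS AND PROOF OF LEMMA 1

**Kernel facts.** Write $K\preceq K'$ if $K'-K$ is positive semidefinite. We use three classical results.

- A function has norm at most $B$ in the space of $K$ exactly when $F\otimes F\preceq B^2K$. Pointwise multiplication is a contraction from the Hilbert tensor product of the spaces of $K$ and $K'$ into the space of $KK'$ (Aronszajn, 1950).
- For $0<\beta\le1$, the metric $\|x-y\|^\beta$ embeds isometrically in Hilbert space (Schoenberg, 1938). So there are maps $\Psi,\Phi$ with $c(x,y)=\|\Psi(x)-\Psi(y)\|=\frac12\|\Phi(x)-\Phi(y)\|^2$.
- For $\lambda>0$, the function $s\mapsto e^{-\lambda s^{\alpha/2}}$ is the Laplace transform of a probability law on $(0,\infty)$, the positive stable law.

For $0<\lambda\le\Lambda$, we have
$$k^\Lambda\preceq(\Lambda/\lambda)\,k^\lambda,\qquad k^\lambda\preceq(\Lambda/\lambda)^D\,k^\Lambda.\tag{4}$$
For the first relation, use the identity
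$$k^\lambda=\int_0^\infty e^{-sc^2}\rho_\lambda(s)\,ds,\qquad\rho_\lambda(s)=\frac{\lambda}{2\sqrt\pi}s^{-3/2}e^{-\lambda^2/(4s)}.\tag{5}$$
Each $e^{-sc^2}$ is a Gaussian kernel composed with $\Psi$, and $\rho_\lambda/\lambda$ decreases in $\lambda$.

For the second, $e^{-\|x\|^\alpha}$ is a mixture of centered Gaussians, so its Fourier transform $\widehat k$ is positive and radially decreasing. The transform of $e^{-\lambda\|x\|^\alpha}$ is $\lambda^{-D}\widehat k(\lambda^{-1/\alpha}\,\cdot)$, which gives the relation. Positivity also shows that $k^\lambda$ is strictly positive definite, so every function on $E$ has finite norm.

*Proof of Lemma 1.* By Eq. 2, $\lambda\mathcal W_{c,1/\lambda}(\mu,\nu)=-\int\log p\,d\mu-\int\log q\,d\nu$. Therefore
$$S_\lambda(\mu,\nu)=\int\log\frac up\,d\mu+\int\log\frac vq\,d\nu=\int\log\frac{d\Pi}{d\widehat\Pi}\,d\Pi.\tag{6}$$

(1) This follows because $\widehat\Pi$ has mass $\langle u,v\rangle_\lambda=1-\frac12\|u-v\|_\lambda^2$.

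(2) The measure $k^\lambda(x,y)b(x)b(y)$ couples $\nu$ with itself. Under it, $v(x)v(y)/(p(x)q(y))$ has mean one by Eq. 2. Jensen's inequality gives $\int\log\frac{v^2}{pq}d\nu\le0$. It also gives $\int\log\frac uv\,d\nu\le\log\langle u,v\rangle_\lambda\le0$. Adding these yields $\int\log\frac vq\,d\nu\le-\int\log\frac up\,d\nu$, which we insert in Eq. 6.

(3) By Eq. 4, $k^{\lambda-\theta}\preceq(1-\theta/\lambda)^{-D}k^\lambda\preceq e^{2D\theta/\lambda}k^\lambda$. Now apply Cauchy–Schwarz under the coupling $k^\lambda(x,y)a(x)a(y)$ of $\mu$ with itself. $\square$

## B PROOF OF LEMMA 2

*Proof.* Fix $x$ and write $N_\lambda=N_{x,\lambda}$. The kernel
$$\Gamma_x(y,y')=c(x,y)+c(x,y')-c(y,y')=\langle\Phi(y)-\Phi(x),\Phi(y')-\Phi(x)\rangle$$
is positive semidefinite. Since $k^\lambda/(k_x^\lambda\otimes k_x^\lambda)=e^{\lambda\Gamma_x}$, the norm $N_\lambda$ is that of the kernel $e^{\lambda\Gamma_x}$ on $E$.

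(1) Use $1\preceq e^{\lambda\Gamma_x}$, the multiplication property, and $\Gamma_x(y,y)=2c(x,y)$.

(2) Test $F\otimes F\preceq N_\lambda(F)^2e^{\lambda\Gamma_x}$ on measures of the form $\xi-\xi(E)\delta_x$. Since $F(x)=0$ and $\Gamma_x(x,\cdot)=0$, this gives $F\otimes F\preceq N_\lambda(F)^2(e^{\lambda\Gamma_x}-1)$. Comparing power series gives $e^{\lambda\Gamma_x}-1\preceq(\lambda/\Lambda)e^{\Lambda\Gamma_x}$.

(3) Put $\tilde y=\Psi(y)-\Psi(x)$ and $c_x(y)=c(x,y)=\|\tilde y\|$. We first show that, for a unit vector $w$,
$$N_\lambda(\langle\tilde y,w\rangle)\le1/\lambda,\qquad N_\lambda(c_x)\le\sqrt2/\lambda.\tag{7}$$
Suppose $F=\int F_s\rho_\lambda(s)ds$, where $F_s$ has norm at most $B_s$ for the kernel $e^{-sc^2}$. Testing against a signed measure, and using Eq. 5 and Cauchy–Schwarz, gives $\|F\|_\lambda^2\le\int B_s^2\rho_\lambda(s)ds$. Under $\rho_\lambda$, the variable $\lambda^2/(2s)$ is the square of a standard Gaussian.

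For the first bound in Eq. 7, take $F_s=\langle\tilde y,w\rangle e^{-s\|\tilde y\|^2}$. The linear term of $e^{2s\langle\tilde y,\tilde y'\rangle}$ shows that we may take $B_s^2=1/(2s)$, whose mean is $\lambda^{-2}$. For the second, differentiate Eq. 5 in $\lambda$. We may then take $B_s=|\partial_\lambda\log\rho_\lambda(s)|=|1-\lambda^2/(2s)|/\lambda$, whose mean square is $2\lambda^{-2}$.

Now let $r=c(x,z)$, $\Gamma=\Gamma_x(\cdot,z)$ and $\ell=c(z,\cdot)-r=c_x-\Gamma$. We claim that $N_\lambda(\ell)\le6/\lambda$ for all $\lambda>0$. Since $\Gamma\otimes\Gamma\preceq2r\Gamma_x$, we have $N_\lambda(\Gamma)\le\sqrt{2r/\lambda}$. If $\lambda r\le4$, this gives $N_\lambda(\ell)\le3\sqrt2/\lambda$.

If $\lambda r>4$, expand $(\ell+r)^2=\|\tilde y-\tilde z\|^2$ to obtain
$$\ell=\frac{\Gamma\,(2c_x-\Gamma)}{2r}-\langle\tilde y,\tilde z/r\rangle .$$
Using the parameter $\lambda/2$ for each factor of the product,
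$$N_\lambda(\ell)\le\frac1{2r}\cdot2\sqrt{\frac r\lambda}\Big(\frac{4\sqrt2}\lambda+2\sqrt{\frac r\lambda}\Big)+\frac1\lambda\le\frac{2\sqrt2+3}\lambda .$$
This proves the claim.

Hence $N_\lambda(\ell^j)\le N_{\lambda/j}(\ell)^j\le(6j/\lambda)^j$. Since $k_z^\tau/k(x,z)^\tau=e^{-\tau\ell}$ and $j^j/j!\le e^j$,
$$N_\lambda(e^{-\tau\ell}-1)\le\sum_{j\ge1}(17\tau/\lambda)^j\le34\tau/\lambda .$$

(4) The function $u/u(x)$ is a convex combination of the functions $k_z/k(x,z)$. $\square$

## C PROOF OF LEMMA 3

*Proof.* Let $Q(\lambda)=\sup_{x\in\mathbb R^d}N_{x,\lambda}(u(x)/u)$. This is finite because the functions $u(x)k_x^\lambda/u$ are uniformly bounded on the finite set $E$. Set $\lambda=2AJ$. We compare $Q(\lambda)$ and $Q(2\lambda)$ in both directions.

Put $U=u/u(x)$ and $Y=1-U$. Lemma 2(4) gives $N_{x,2A}(Y)\le1/2$. From the identity
$$\frac1U=\sum_{i=0}^{J-1}Y^i+\frac{Y^J}U\tag{8}$$
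and Lemma 2(1), we get
$$Q(2\lambda)\le2+2^{-J}Q(\lambda).\tag{9}$$

For the other direction, put $\Lambda=(A+2)\lambda=36\lambda$ and $I_s=\int_{\mathbb R^d}k^s(0,z)dz=s^{-D}I_1$. With $F=u(x)/u$,
$$k_x^\lambda F=I_\Lambda^{-1}\int_{\mathbb R^d}k_z^\Lambda k_x^\lambda F\,dz.$$
The triangle inequality for $c$ gives $u(x)\le u(z)/k(x,z)$. By the first relation in Eq. 4, followed by Lemma 2(1) and (3),
$$\|k_z^\Lambda k_x^\lambda F\|_\lambda\le6N_{z,\Lambda}(k_x^\lambda F)\le6N_{z,A\lambda}(k_x^\lambda)N_{z,2\lambda}(F)\le12\,k(x,z)^{\lambda-1}Q(2\lambda).$$
Integrating in $z$ yields
$$Q(\lambda)\le12\Big(\frac\Lambda{\lambda-1}\Big)^DQ(2\lambda)\le12\cdot37^DQ(2\lambda).$$
Since $12\cdot37^D2^{-J}\le12(37/1024)^D<1/2$, Eq. 9 gives $Q(2\lambda)\le4$. $\square$

## D PROOF OF LEMMA 4

*Proof.* Write $N_x=N_{x,A+1}$. We first prove that every function $F$ satisfies
$$\int\frac{N_x(F)^2}{u(x)^2}\,d\mu(x)\le4\|F\|_1^2.\tag{10}$$
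The norm dual to $N_{x,\lambda}$ is $N^*_{x,\lambda}(\xi)=(\iint e^{\lambda\Gamma_x}d\xi\,d\xi)^{1/2}$. For $x,x'\in E$, put $R=k_{x'}/k(x,x')$ and $R'=k_x/k(x,x')$. Comparing exponents shows that
$$k(y,y')=k(x,x')\,R(y)R'(y')\,e^{\langle\Phi(y)-\Phi(x),\,\Phi(y')-\Phi(x')\rangle}.$$
By Lemma 2, $N_{x,A}(R)\le2$, and so $N^*_{x,1}(R\xi)\le2N^*_{x,A+1}(\xi)$. The same holds for $R'$ at $x'$. Cauchy–Schwarz for the kernel $e^{\langle\cdot,\cdot\rangle}$ now gives
$$\Big|\iint k\,d\xi\,d\xi'\Big|\le4k(x,x')\,N^*_{x,A+1}(\xi)\,N^*_{x',A+1}(\xi').$$

Choose $\xi_x$ with $N^*_{x,A+1}(\xi_x)\le1$ and $\int F\,d\xi_x=N_x(F)$. Set $g(x)=N_x(F)/u(x)$, $\Sigma=\int g^2d\mu$ and $\xi=\sum_xa(x)g(x)\xi_x$. Then $\int F\,d\xi=\Sigma$. By Lemma 1(3) with $\theta=0$,
$$\iint k\,d\xi\,d\xi\le4\iint k(x,x')g(x)g(x')\,da\,da\le4\Sigma.$$
Thus $\Sigma\le2\|F\|_1\sqrt\Sigma$, which is Eq. 10.

Take $F=v-u$. Then $V_x-U_x=(F-F(x)V_x)/u(x)$. Since $|F(x)|\le N_x(F)$ and $N_x(V_x)\le2$, we have $N_x(V_x-U_x)\le3N_x(F)/u(x)$. Eq. 10 gives
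$$\int N_x(V_x-U_x)^2d\mu\le36\|u-v\|_1^2.$$

For $x$ in the support of $\mu$, the functions $P_x$ and $V_x$ are the averages of $k_z/k(x,z)$ under the conditional laws $\Pi(dz|x)$ and $\widehat\Pi(dz|x)$. We have $N_x(k_z/k(x,z)-1)\le1$, so $N_x(P_x-V_x)$ is at most the $\ell_1$ distance between these laws. Pinsker's inequality and the chain rule for KL give
$$\int N_x(P_x-V_x)^2d\mu\le2\,\mathrm{KL}(\Pi|\widehat\Pi).$$
Altogether, $\int\eta^2d\mu\le4\,\mathrm{KL}(\Pi|\widehat\Pi)+72\|u-v\|_1^2\le144S_1(\mu,\nu)$ by Lemma 1(1). $\square$

## E PROOF OF LEMMA 5

*Proof.* Note that $M\ge10^7$, so $t\ge1$. For $x\in E$, define
$$G_x=e^{t(\varphi(x)-\varphi)}-1=(P_x/U_x)^t-1=\sum_{j=1}^t\binom tj(P_x-U_x)^jU_x^{-j}.$$

**Step 1: splitting $G_x$.** We show that $G_x$ is a finite sum $\sum_iG_{x,i}$ with
$$N_{x,\lambda_i}(G_{x,i})\le\beta_i\eta(x),\qquad0<\lambda_i\le\frac m4,\qquad B:=\sum_i\beta_ie^{\lambda_i/M}\le\frac{180\,t}{\sqrt M},\tag{11}$$
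where $\lambda_i$ and $\beta_i$ do not depend on $x$.

Give a term with bound $\beta$ at parameter $\lambda$ the *weight* $\beta e^{\lambda/M}$. When terms are multiplied, parameters add and weights multiply, by Lemma 2(1). A factor equal to $1$ has parameter $0$ and weight $1$.

In Eq. 8, the term $Y^i$ has bound $2^{-i}$ at parameter $2Ai$. By Lemma 3, the remainder has bound $4\cdot2^{-J}$ at parameter $6AJ$. Since $e^{6A/M}/2<0.51$ and $J\ge10$, the total weight is less than $4$. So $U_x^{-j}$ expands into terms with parameters at most $6AJj$ and total weight at most $4^j$.

In $(P_x-U_x)^j$, apply Lemma 2(2) to one factor at parameter $M$. Apply Lemma 2(4) to each other factor at parameter $M/j\ge A$. This gives
$$N_{x,2M}\big((P_x-U_x)^j\big)\le\sqrt{35/M}\;\eta(x)\,(2Aj/M)^{j-1}.$$
After multiplying out, all parameters are at most $2M+6AJt\le m/4$, since $J\le11D$. Using $\binom tjj^{j-1}\le t^je^{j-1}$,
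$$B\le4e^2\sqrt{35}\,\frac t{\sqrt M}\sum_{j\ge1}\Big(\frac{8eAt}M\Big)^{j-1}\le\frac{180\,t}{\sqrt M}.$$
This proves Eq. 11. In particular, $B^2\le180^2t/10^7\le t/288$.

**Step 2: testing at level $m$.** Let $(a',u')$, $(b',v')$, $\Pi'$ and $\widehat\Pi'$ be the objects of Lemma 1 for $\mu',\nu'$ at level $m$. Put $w=\sum_xa'(x)k_x^mG_x$. Apply $r\theta\le r\log r-r+e^\theta$ with $r=d\Pi'/d\widehat\Pi'$ and $\theta=t(\varphi(x)-\varphi(y))$, and integrate against $\widehat\Pi'$. We obtain
$$\begin{aligned}t\int\varphi\,d(\mu'-\nu')&\le\mathrm{KL}(\Pi'|\widehat\Pi')+\int w\,db'\\&=\mathrm{KL}(\Pi'|\widehat\Pi')+\langle w,v'-u'\rangle_m+\int w\,da'\\&\le S_m(\mu',\nu')+\tfrac12\|w\|_m^2+\int w\,da',\end{aligned}\tag{12}$$
where the last line uses Lemma 1(1).

Let $I=\int\eta^2d\mu'$. Write $w=\sum_iw_i$ with $w_i=\sum_xa'(x)\,k_x^{m-\lambda_i}\cdot(k_x^{\lambda_i}G_{x,i})$. The multiplication property and Lemma 1(3) give
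$$\begin{aligned}\|w_i\|_m^2&\le\iint k^{m-\lambda_i}(x,y)\,\big\langle k_x^{\lambda_i}G_{x,i},k_y^{\lambda_i}G_{y,i}\big\rangle_{\lambda_i}da'da'\\&\le\beta_i^2\iint k^{m-\lambda_i}(x,y)\eta(x)\eta(y)\,da'da'\le\beta_i^2e^{2D\lambda_i/m}I.\end{aligned}$$
Since $2D/m\le1/M$, it follows that $\|w\|_m^2\le B^2I$.

Finally, $(1+G_x(y))(1+G_y(x))=1$. Symmetrizing, and then using the pointwise bound of Lemma 2(1) and Lemma 1(3),
$$\begin{aligned}\int w\,da'&=-\frac12\iint k^m(x,y)G_x(y)G_y(x)\,da'da'\\&\le\frac12\sum_{i,j}\beta_i\beta_j\iint k^{m-\lambda_i-\lambda_j}(x,y)\eta(x)\eta(y)\,da'da'\le\frac12B^2I.\end{aligned}$$
So the right side of Eq. 12 is at most $S_m(\mu',\nu')+tI/288$. $\square$

## F PROOF OF THEOREM 2

*Proof.* Suppose first that all laws live on one finite set. Apply Lemma 5 to each $(\mu_\omega,\nu_\omega)$ and take expectations. By Lemma 1(2) and Lemma 4,
$$S_1(\mu,\nu)\le\int\varphi\,d(\mu-\nu)\le\frac1t\,\mathbb ES_m(\mu_\omega,\nu_\omega)+\frac12S_1(\mu,\nu).$$
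The claim follows because $2/t\le4\cdot10^7/M\le C_0D/m$.

For general laws we use the stability argument of Eckstein & Nutz (2021). Let $W$ be the unregularized transport distance for the metric $c$. Pass the two coordinates of a coupling of $\mu,\nu$ through independent channels given by optimal couplings of $\mu,\mu'$ and of $\nu,\nu'$. The cost increases by at most $W(\mu,\mu')+W(\nu,\nu')$, and the mutual information does not increase. Applying this to the three terms of the loss, in both directions,
$$|S_\lambda(\mu,\nu)-S_\lambda(\mu',\nu')|\le2\lambda\big(W(\mu,\mu')+W(\nu,\nu')\big).$$

Take a dense sequence in $\mathbb R^d$ starting at $0$, and let $f_j$ be a measurable nearest-point map onto its first $j$ points. Pushing all laws forward by $f_j$ preserves the mixture relation. It changes each side of the desired inequality by at most a fixed multiple of $\int c(x,f_j(x))\,d(\mu+\nu)$. This tends to zero by dominated convergence. $\square$

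## G PROOF OF PROPOSITION 1

*Proof.* Put $\Delta=400/\alpha$ and $E=\{0,r\}^d$, where $(r\sqrt d)^\alpha=\Delta$. Vertices at Hamming distance $j$ have cost $\Delta(j/d)^{\alpha/2}$, so $e^{-\Delta}\le k\le1$ on $E$. Let $\sigma_0$ and $\sigma_1$ be uniform on the vertices of even and odd Hamming weight.

**Step 1: the loss before mixing.** Let $K_j=e^{-m\Delta(j/d)^{\alpha/2}}$. Let $T_0$ and $T_1$ be the sums of $\binom djK_j$ over even and odd $j$. By symmetry, the scalings in Eq. 2 are constant on the supports, so $S_m(\sigma_0,\sigma_1)=\log(T_0/T_1)$.

By the Laplace representation in Appendix A, $K_j=\mathbb EX^j$ for a random variable $X\in(0,1)$. Thus $T_0-T_1=\mathbb E(1-X)^d\in(0,1]$. Also $T_1\ge2^{d-1}e^{-m\Delta}$ and $m\Delta\le d/5$. Hence
$$0<S_m(\sigma_0,\sigma_1)\le2^{1-d}e^{d/5}.\tag{13}$$

**Step 2: a quotient that detects parity.** Let $z_0=(0,\dots,0)$ and $z_1=(r,\dots,r)$. Let $y$ be uniform on $E$, with Hamming weight $j$ and parity $\chi=(-1)^j$. Then
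$$h(y):=c(y,z_0)-c(y,z_1)=H\big(\tfrac jd-\tfrac12\big),\qquad H(s)=\Delta\big[(\tfrac12+s)^{\alpha/2}-(\tfrac12-s)^{\alpha/2}\big].$$
The function $H$ is odd, bounded and smooth near zero, and $H'(0)=2^{1-\alpha/2}\alpha\Delta\ge400\sqrt2$. With $\vartheta=\pi d/H'(0)$,
$$\vartheta h=\pi(j-d/2)+O_\alpha\big(|j-d/2|^3/d^2\big).$$
The error has mean absolute value $O_\alpha(d^{-1/2})$, and $\chi e^{i\pi j}=1$. So $|\mathbb E\chi e^{i\vartheta h}|\ge1/2$ for large $d$.

Let $\psi(s)=1/(1+e^{-s})$ and $G(s)=\mathbb E[\chi\psi(s+h)]$. Since $\mathbb E\chi=0$ and $|h|\le\Delta$, we have $|G(s)|\le e^{\Delta-|s|}$. The logistic density $\psi'$ has Fourier transform $\pi\vartheta/\sinh(\pi\vartheta)$. Integration by parts therefore gives
$$\Big|\int G(s)e^{-i\vartheta s}ds\Big|=\frac{\pi\,|\mathbb E\chi e^{i\vartheta h}|}{\sinh(\pi\vartheta)}\ge\pi e^{-\pi\vartheta}.$$
Let $\delta=\max|G|\le1$. Then $\int|G|\le\sqrt\delta\int e^{(\Delta-|s|)/2}ds=4\sqrt\delta\,e^{\Delta/2}$, so
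$$\delta\ge\tfrac12e^{-\Delta-2\pi\vartheta}.\tag{14}$$
Take a maximizer $s_*$, and put $\theta=\psi(s_*)$, $F=\theta k_{z_1}$ and $u_0=\theta k_{z_1}+(1-\theta)k_{z_0}$. Then $F/u_0=\psi(s_*+h)$, and hence $|\int(F/u_0)\,d(\sigma_0-\sigma_1)|=2\delta$.

**Step 3: the loss after mixing.** Set $\beta=\delta e^{-\Delta}/2$. Let $\tilde a$ be $\beta\sigma_0$ plus mass $\theta$ at $z_1$ and mass $1-\theta$ at $z_0$, and put $\tilde u=k\tilde a$. On $E$ we have $|F/\tilde u-F/u_0|\le\beta e^\Delta=\delta/2$. Thus
$$\Big|\int(F/\tilde u)\,d(\sigma_0-\sigma_1)\Big|\ge\delta.$$

Let $\tau=(\iint k\,d\tilde a\,d\tilde a)^{-1/2}\in[2/3,e^{\Delta/2}]$, $a=\tau\tilde a$ and $u=\tau\tilde u$. Then $\mu=ua$ is a probability law with self-scaling $(a,u)$ at level $1$. It dominates $\varrho\sigma_0$ for $\varrho=\delta e^{-2\Delta}/5$. Write $\mu=\varrho\sigma_0+(1-\varrho)\zeta$, and let $\nu=\varrho\sigma_1+(1-\varrho)\zeta$ have self-scaling $(b,v)$.

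Since $k\le1$, both $a$ and $b$ have mass at least one. So $u,v\ge e^{-\Delta}$ on $E$. Also $\|F\|_1\le1$, and the kernel norm $\|\cdot\|_1$ dominates the maximum norm on $E$. Consequently
$$\varrho\,\delta\,e^{-\Delta/2}\le\Big|\int\frac Fu\,d(\mu-\nu)\Big|=\Big|\langle F,u-v\rangle_1+\int\frac{F(u-v)}{uv}\,d\nu\Big|\le(1+e^{2\Delta})\|u-v\|_1.$$
By Lemma 1(1) and Eq. 14, there are constants $C_\alpha,C'_\alpha>0$ with
$$S_1(\mu,\nu)\ge C_\alpha\delta^4\ge C'_\alpha e^{-8\pi\vartheta}\ge C'_\alpha e^{-0.14d}.$$
Compare this with Eq. 13. Since $\log2-0.2-0.14>1/3$, the claim holds for large $d$. $\square$

## H PROOF OF PROPOSITION 2

*Proof.* **Step 1: joint convexity fails.** Suppose that $S_1$ is midpoint convex on pairs of finitely supported laws in the plane. For a law $\mu$ on a finite set $E$, define the matrix $H=k/(u\otimes u)$ and the stochastic matrix $K=H\operatorname{diag}(\mu)$. For $\xi$ of mass zero, let
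$$g_\mu(\xi)=\sum_{j\ge0}\xi^\top K^{2j}H\xi .$$
With $k_{\min}=\min_{E\times E}k$, we have $k_{\min}\le u\le1$. Each row of $K$ thus dominates $k_{\min}\mu$, so $K$ contracts oscillations by the factor $1-k_{\min}$. The series therefore converges uniformly in $\mu$. Since $u$ is continuous in $\mu$ by compactness and uniqueness, $g$ is continuous on the closed simplex.

Theorem 3.3 of Lavenant et al. (2024) states that, for $\mu$ of full support,
$$S_1(\mu,\mu+s\xi)=\tfrac{s^2}2\,\xi^\top(\mathrm{Id}-K^2)^{-1}H\xi+o(s^2)=\tfrac{s^2}2g_\mu(\xi)+o(s^2),$$
where the inverse acts on functions modulo constants. Our supposition makes $(\mu,\xi)\mapsto g_\mu(\xi)$ midpoint convex, including on the boundary by continuity.

Write $|\xi|^2=\iint k\,d\xi\,d\xi$. Every term of the series is nonnegative, since $K^{2j}H=K^jH(K^\top)^j$. The first term is $|\xi/u|^2$. For $\mu=\delta_x$ we have $u=k_x$, and the other terms vanish. For $\mu=(\delta_x+\delta_{x'})/2$ we have $u=(k_x+k_{x'})/\sqrt{2+2k(x,x')}$. Midpoint convexity therefore implies
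$$\Big|\frac{\xi+\xi'}{k_x+k_{x'}}\Big|^2\le\Big|\frac\xi{k_x}\Big|^2+\Big|\frac{\xi'}{k_{x'}}\Big|^2\tag{15}$$
for all finitely supported $\xi,\xi'$ of mass zero.

Fix a finitely supported signed measure $\sigma$, and let $T(y)=\tanh y_1$ and $x=-x'=(R,0)$. Take $\xi=k_x(T+1)\sigma$ and $\xi'=k_{x'}(T-1)\sigma$, corrected to mass zero by atoms of size $O(e^{-R})$ at $x$ and $x'$, respectively. As $R\to\infty$, $k_x/(k_x+k_{x'})\to(1+T)/2$ pointwise, and Eq. 15 becomes
$$4|T\sigma|^2\le2|T\sigma|^2+2|\sigma|^2.$$
So $(1-T\otimes T)k$ is positive semidefinite. Multiplying by $\cosh y_1\cosh y_1'$ and by $k^{\lambda-1}$ shows that $\cosh(y_1)e^{-\lambda\|y\|}$ is a positive definite function for every $\lambda>1$. It is integrable, so its Fourier transform is nonnegative.

The planar Fourier transform of $e^{-\lambda\|y\|}$ is $2\pi\lambda(\lambda^2+w_1^2+w_2^2)^{-3/2}$. By analytic continuation, the transform of $\cosh(y_1)e^{-\lambda\|y\|}$ at $w=(1,0)$ is
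$$2\pi\lambda\operatorname{Re}\,(\lambda^2+2i)^{-3/2}.$$
For $\lambda^2=1.1$, the argument of $\lambda^2+2i$ lies in $(\pi/3,\pi/2)$, so this value is negative. This is a contradiction.

**Step 2: from the average to the maximum.** By Step 1, there are pairs $(\mu_i^\circ,\nu_i^\circ)$, $i=1,2$, with midpoint $(\bar\mu,\bar\nu)$, such that
$$S_1(\bar\mu,\bar\nu)>\bar S:=\tfrac12\sum_iS_1(\mu_i^\circ,\nu_i^\circ).$$
Let $f$ be translation by $(R,0)$. Put $\mu_1=\frac12(\mu_1^\circ+f_\#\mu_2^\circ)$ and $\mu_2=\frac12(\mu_2^\circ+f_\#\mu_1^\circ)$, and define $\nu_1,\nu_2$ likewise. Their midpoints are $\frac12(\bar\mu+f_\#\bar\mu)$ and $\frac12(\bar\nu+f_\#\bar\nu)$.

For two laws of this two-cluster form, $\mathcal W_{c,1}$ tends as $R\to\infty$ to the average of its values on the clusters plus $\log2$. Indeed, block-diagonal couplings give the upper bound. For the lower bound, the optimal mass moved between clusters tends to zero, and entropy is continuous on a finite set.

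The terms $\log2$ cancel in $S_1$. So $S_1(\mu_i,\nu_i)\to\bar S$ for both $i$, while the loss between the midpoints tends to $S_1(\bar\mu,\bar\nu)$. A large $R$ gives the claim at $m=1$, and continuity in $m$ gives $m_0>1$. $\square$

## I PROOF OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Put $m=\gamma^{-\alpha n}$ and $\lambda=1/\varepsilon$.

(1) Let $\omega$ be the trajectory up to time $n$, including its rewards. Let $\mu_\omega$ and $\nu_\omega$ be the images of $Z_1(s_n,a_n)$ and $Z_2(s_n,a_n)$ under $x\mapsto\sum_{i<n}\gamma^iR_i+\gamma^nx$. Their mixtures $\mu,\nu$ are the two laws on the left of Eq. 3. The assumption $\kappa_n\le1$ says that $m\ge C_0D$. Apply Theorem 2 after dilating by $\lambda^{1/\alpha}$. By Eq. 1,
$$S_\lambda(\mu,\nu)\le\kappa_n\,\mathbb ES_{m\lambda}(\mu_\omega,\nu_\omega)=\kappa_n\,\mathbb ES_\lambda\big(Z_1(s_n,a_n),Z_2(s_n,a_n)\big).$$
This is Eq. 3. Since $S_\lambda(\delta_x,\delta_y)=\lambda c(x,y)$, a single state with zero reward gives $L_n\ge\gamma^{\alpha n}$.

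(2) and (3) Consider three states $0,1,2$, one action and zero rewards. State $0$ moves to state $1$ with probability $\varrho$ and to state $2$ otherwise. States $1$ and $2$ are absorbing. Let $Z_1,Z_2$ agree at state $0$. At state $i\in\{1,2\}$, let them be laws $\mu_i,\nu_i$ dilated by $\varepsilon^{1/\alpha}\gamma^{-n}$.

By Eq. 1, the initial supremal loss is $2\varepsilon\max_iS_m(\mu_i,\nu_i)$. After $n$ steps, the loss at state $0$ is
$$2\varepsilon\,S_1\big(\varrho\mu_1+(1-\varrho)\mu_2,\ \varrho\nu_1+(1-\varrho)\nu_2\big).$$
For (2), use Proposition 1 with the pairs $(\sigma_0,\sigma_1)$ and $(\zeta,\zeta)$. For (3), use Proposition 2 in a plane of $\mathbb R^d$, with $\varrho=1/2$ and $\gamma_0=1/m_0$. $\square$

*Proof of Corollary 1.* Theorem 1(1) gives part (1) and the upper bound on $n_*$, for every $d$. Theorem 1(2) gives the lower bound in part (2).

For $\alpha=1$, that lower bound yields $n_*\log(1/\gamma)>\frac12\log d$ once $d\ge\max\{d_0(1),2000^2\}$. For the finitely many remaining $d\ge2$, Theorem 1(3) gives $n_*\log(1/\gamma)>\log(1/\gamma_0)$. Together with $n_*\ge1$, this proves part (3). $\square$
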